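# On the Lifetime of Test-Time Adaptation: A Topological Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) updates a deployed model from a drifting stream of unlabeled inputs. Existing learnability guarantees assume a proxy loss aligned with the task, which leaves open which problems can be solved at all, and for how long. We answer both questions for general compact classes of distributions with overlapping input marginals. The topology of the set of distributions sharing an input marginal divides $(\epsilon,\rho)$-TTA learnability into three regimes. Either no batch size helps, or the optimal lifetime is $\exp\Theta(B/(C_\phi\Delta))$, or adaptation can continue forever. Here $B$ is the batch size, $C_\phi$ the correlation factor and $\Delta$ the drift per step. Stochastic gradient descent on a suitable proxy attains these lifetimes, and globally aligned proxies exist exactly for the problems that are learnable forever. For independent samples, we also find the exact constant in the exponent, both for classes with a finite symmetry group and for general classes under reactive drift.

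## 1 Introduction

TTA methods respond to distribution shift by minimizing an unsupervised loss on the test inputs (Sun et al., 2020; Wang et al., 2021). They work well on short streams. On very long streams they tend to collapse, and periodically restoring the source model is hard to beat (Press et al., 2023). It is not known when collapse is a defect of the algorithm and when it is forced by the problem.

Zhou et al. (2026) introduced recovery complexity and $(\epsilon,\rho)$-TTA learnability to study long-term reliability. They showed that proxy–task alignment yields recovery after a shift, and that recovery on every segment yields learnability. In gradual domain adaptation, the known guarantees deteriorate with the number of domains (Kumar et al., 2020; Wang et al., 2022), or require a compatibility condition and growing batches (Saberi et al., 2024).

These are sufficient conditions. They do not tell us (i) which problems are learnable, (ii) how long the best algorithm survives, or (iii) whether anything is lost by using proxy gradients.

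Two clusters orbiting each other show what is missing. After half a turn the inputs look as they did at the start, but the labels have been exchanged. No function of the current input distribution can classify correctly. An algorithm that follows the motion can, until noise makes it miscount a half-turn, and nothing in the later data corrects that mistake. We show that ambiguity of this kind governs TTA in general. Our contributions are the following.

1. We characterize $(\epsilon,\rho)$-TTA learnability without any alignment assumption. Apart from boundary values, every problem is unlearnable, metastable or permanently learnable (Theorem 3.7).
2. We prove that constant-step descent on one fixed proxy loss attains the optimal violation rate and the optimal order of the log-lifetime (Theorem 3.5).
3. We prove a converse to the framework of Zhou et al.: permanent learnability, recovery from arbitrary shifts and the existence of aligned proxies are equivalent (Theorem 3.8).
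4. We identify the exact lifetime exponent as a minimal Chernoff information between two paths (Theorems 4.3 and 4.4).

## 2 Test-Time Adaptation Formulation

### 2.1 Test-Time Adaptation Problem

Let $\mathcal M$ be a class of joint distributions on $\mathcal X\times\mathcal Y$, known to the learner, with a metric $d$ such as the Wasserstein distance $W_1$. Write $P_X$ for the input marginal of $P$. Let $\mathcal H$ be any set of predictors, with task risks $\ell_P(h)\in[0,1]$. The excess risk is
$$\mathcal E(P,h)=\ell_P(h)-\inf_{h'\in\mathcal H}\ell_P(h').$$
Since no proxy is given, the competitor is the true optimum.

**Assumption 2.1 (Regularity).** There are constants $D\ge1$, $\Lambda>1$ and nondecreasing functions $\omega,\omega_q$ tending to $0$ at $0$ such that:

- (a) $(\mathcal M,d)$ is compact, and any two points are joined by a curve of length at most $D$.
- (b) $|\mathcal E(P,h)-\mathcal E(P',h)|\le\omega(d(P,P'))$ for all $P,P',h$.
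- (c) The Rényi divergences satisfy $D_2(P_X\|P'_X)\le\log\Lambda$, and $D_q(P_X\|P'_X)\le\omega_q(d(P,P'))$ for every $q>1$.

**Remark 2.2 (Scope).** Suppose $X$ is a uniformly bounded signal $S$ plus independent $\mathcal N(0,\sigma^2I)$ noise, and $d$ is $W_1$ between the laws of $(S,Y)$. For any coupling, convexity gives
$$e^{(q-1)D_q}\le\mathbb E\,e^{q(q-1)\|S-S'\|^2/2\sigma^2},\qquad \mathrm{TV}(P,P')\le\mathbb P(Y\ne Y')+\mathbb E\|S-S'\|/\sigma .$$
So (b) and (c) hold for every bounded loss. The class may be nonparametric.

Products $\mathcal M^k$ carry the maximum metric. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover $\mathcal M$.

### 2.2 Formalization of Test Stream

**Assumption 2.3 (Drift and Correlation).** The stream $P_1,P_2,\ldots\in\mathcal M$ is fixed in advance, starts at a known source $P_1$, and satisfies $d(P_t,P_{t+1})\le\Delta\le1$. Batch $t$ consists of $B$ inputs, each with law $P_{t,X}$. Listed in order, the inputs have $\phi$-mixing coefficients $\phi(i)\le\varrho^i$, where $\varrho\in[0,1)$.

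Following Zhou et al., put $C_\phi=1+4\sqrt\varrho/(1-\sqrt\varrho)$, so that $1\le(1-\varrho)C_\phi\le8$. We assume that the effective batch size $B/C_\phi$ is at least one, and set
$$n=\frac{B}{C_\phi\Delta}\ \ge\ \frac1\Delta .$$
This is the effective number of samples per unit of drift.

### 2.3 Formalization of Lifetime

An algorithm outputs a possibly random predictor $h_t$ from the first $t$ batches. Our upper bounds use only the first $t-1$.

**Definition 2.4 (Violation Rate and Lifetime).** Let
$$\rho_T(\epsilon)=\inf_{\text{algorithms}}\ \sup_{\text{streams}}\ \frac1T\sum_{t=1}^T\mathbb P\big(\mathcal E(P_t,h_t)>\epsilon\big),\qquad T^*(\epsilon,\rho)=\sup\{T:\rho_T(\epsilon)\le\rho\}.$$

Thus $\rho_T(\epsilon)$ is the optimal tolerance in the $(\epsilon,\rho)$-TTA learnability of Zhou et al., taken uniformly over the class.

## 3 Three Regimes of Learnability

If the learner knows only that the current distribution lies in $F\subseteq\mathcal M$, its best violation probability is
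$$v_\epsilon(F)=\inf_\nu\sup_{P\in F}\nu\{h:\mathcal E(P,h)>\epsilon\},$$
where $\nu$ ranges over finitely supported laws on $\mathcal H$. For a tuple $z$, we apply $v_\epsilon$ to its set of entries. By Assumption 2.1(b),
$$v_{\epsilon+\xi}(F)\le v_\epsilon(F')\quad\text{if every point of }F\text{ is within }r\text{ of a point of }F'\text{ and }\omega(r)\le\xi.\tag{1}$$

**Definition 3.1 (Static and Dynamic Ambiguity).** Let $Z_k\subseteq\mathcal M^k$ be the set of tuples whose entries have the same input marginal. Let $Z_k^0$ be the connected component of $Z_k$ that contains the diagonal. Define
$$\rho_{\rm stat}(\epsilon)=\sup_k\sup_{z\in Z_k}v_\epsilon(z),\qquad \rho_{\rm dyn}(\epsilon)=\sup_k\sup_{z\in Z_k^0}v_\epsilon(z).$$

Entries of a tuple in $Z_k$ look alike now. Entries of a tuple in $Z_k^0$ can also be reached by streams that have always looked alike. Both rates are nonincreasing in $\epsilon$, and $\rho_{\rm dyn}\le\rho_{\rm stat}$.

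Assumptions 2.1 and 2.3 are in force from now on. Constants may depend on the class, the loss and the accuracy parameters, but never on $B,\varrho,\Delta$ or $T$.

### 3.1 Problem-Level Minimax Lower Bound

**Theorem 3.2 (Lower Bounds).** For all $\epsilon>0$ and $\xi\in(0,1)$ there are $k$ and $C$ such that:

- (a) $\rho_T(\epsilon)\ge\rho_{\rm dyn}(\epsilon)-\xi$ whenever $T\ge C\,N(\Delta)^k$.
- (b) $\rho_T(\epsilon)\ge\rho_{\rm stat}(\epsilon)-\xi$ whenever $T\ge e^{Cn}$.

**Remark 3.3 (The Source Is Forgotten).** The rate $\rho_{\rm stat}$ is that of a learner who sees only the current marginal. So after exponential time, the source model and the whole history have no worst-case value. The streams proving (b) have total path variation at most $2D$, so a variation budget that grows with $T$ does not prevent this.

### 3.2 Algorithm-Level Upper Bound

**Definition 3.4 (Proxy Baseline).** Fix a closed convex set $\Theta$ in a Euclidean space, an initial point $\theta_1$, randomized predictors $f_\theta$, and a smooth per-sample loss $\psi(\theta;x)$. The baseline draws $h_t$ from $f_{\theta_t}$ and updates
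$$\theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac\eta B\sum_{x\in\text{batch }t}\nabla\psi(\theta_t;x)\Big).$$

This is the baseline of Zhou et al. with a projection added.

**Theorem 3.5 (Proxy Gradients Are Universal).** For all $\epsilon>0$ and $\xi\in(0,1)$ there are $c,\Delta_0>0$ and two proxy baselines, independent of $B,\varrho,\Delta,T$, with the following properties. Let $\Delta\le\Delta_0$, and use a suitable constant step $\eta$ of order $\Delta$.

- (a) The first satisfies $\mathbb P(\mathcal E(P_t,h_t)>\epsilon+\xi)\le\rho_{\rm dyn}(\epsilon)+\xi$ for every stream and every $t\le e^{cn}$.
- (b) The second has a strongly convex quadratic proxy. It satisfies $\mathbb P(\mathcal E(P_t,h_t)>\epsilon+\xi)\le\rho_{\rm stat}(\epsilon)+\xi$ for every stream and every $t$.

**Remark 3.6 (The Cost of Resets).** The first proxy is nonconvex, and its iterate stores the distributions that remain compatible with the history. Such memory is necessary. Suppose $h_t$ depends only on the last $W$ batches, as it does under periodic resets. Moving to an entry of $z\in Z_k$ and waiting then forces a violation rate of at least $v_\epsilon(z)-(W+\lceil D/\Delta\rceil)/T$.

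### 3.3 From Ambiguity to Lifetime

**Theorem 3.7 (Trichotomy).** Let $\epsilon$ be a continuity point of $\rho_{\rm dyn}$ and $\rho_{\rm stat}$, which excludes only countably many values. Fix $\rho\in(0,1)$. For all sufficiently small $\Delta$ and all $B\ge C_\phi$:

| Regime | Condition | Lifetime |
|---|---|---|
| Unlearnable | $\rho<\rho_{\rm dyn}(\epsilon)$ | $T^*\le C\,N(\Delta)^k$, however large $B$ is |
| Metastable | $\rho_{\rm dyn}(\epsilon)<\rho<\rho_{\rm stat}(\epsilon)$ | $\log T^*=\Theta\big(B/(C_\phi\Delta)\big)$ |
| Permanent | $\rho>\rho_{\rm stat}(\epsilon)$ | $\rho_T(\epsilon)\le\rho$ for every $T$ |

This follows from Theorem 3.2 at $\epsilon$ and Theorem 3.5 at $\epsilon-\xi$, with $\xi$ small. For classes of finite box dimension, the first bound is polynomial in $1/\Delta$.

### 3.4 From Learnability to Alignment

**Theorem 3.8 (Necessity of Alignment).** For any fixed $\varrho$, the following are equivalent.

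1. $\rho_{\rm stat}(\epsilon)=0$ for all $\epsilon>0$.
2. For all $\epsilon,\rho>0$, some choice of $B$ and $\Delta$ gives $\rho_T(\epsilon)\le\rho$ for every $T$.
3. For all $\epsilon,\delta>0$, some algorithm has a finite recovery complexity $\tau$ for arbitrary shifts. That is, if the stream jumps to any $P\in\mathcal M$ and stays there, then $\mathbb P(\mathcal E(P,h_t)>\epsilon)\le\delta$ from $\tau$ steps after the jump onward.
4. For every $\zeta>0$ there are a randomized model $f_\theta$ on a compact convex set $\Theta$ and a proxy loss of finitely many independent unlabeled inputs with the following property. For every $P\in\mathcal M$, the expected proxy $\psi_P$ is strongly convex, has a stationary point in $\Theta$, and satisfies
$$\langle\nabla\psi_P(\theta),\nabla\ell_P(f_\theta)\rangle\ge\ell_P(f_\theta)-\inf_h\ell_P(h)-\zeta\qquad\text{for all }\theta\in\Theta.\tag{2}$$

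**Remark 3.9 (Relation to $(\alpha,\zeta)$-Alignment).** Combining the alignment and $\mu$-Polyak–Łojasiewicz assumptions of Zhou et al. gives (2) on their model class, for the proxy $\psi/(2\alpha\mu)$ and with floor $\zeta/(2\alpha\mu)$. This is the descent inequality behind their upper bound. We prove that this combined inequality is necessary, and make no claim about the two assumptions separately.

## 4 Exact Lifetime of Test-Time Adaptation

In this section the samples are independent, so $n=B/\Delta$. The metric $d$ is geodesic, meaning that drift is measured by arc length inside $\mathcal M$. Limits are taken as $\Delta\to0$, with $B\ge1$ fixed or varying arbitrarily.

We also consider *reactive* streams, in which $P_{t+1}$ may depend on the earlier batches, subject to the same drift bound. Their minimax violation rate is $\rho^{\rm re}_T\ge\rho_T$.

**Definition 4.1 (Slips and the Chernoff Systole).** Put $J_a(P,P')=-\log\int(dP_X)^a(dP'_X)^{1-a}$. For 1-Lipschitz curves $\gamma,\gamma'$ in $\mathcal M$ on a common interval, let
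$$\mathrm{Ch}(\gamma,\gamma')=\max_{a\in[0,1]}\int J_a(\gamma(\tau),\gamma'(\tau))\,d\tau .$$
A *slip* from $z\in Z_2$ to $z'\in Z_2$ is such a pair of curves that starts at $z$ and ends at $z'$. Its *cost* is $\mathrm{Ch}(\gamma,\gamma')$. The *Chernoff systole* $\mathrm{sys}\in[0,\infty]$ is the infimum of the costs of slips from the diagonal to an off-diagonal point.

For $E>0$, let $U_E\subseteq Z_2$ be the smallest equivalence relation on $\mathcal M$ such that every slip of cost below $E$ that starts in $U_E$ also ends in $U_E$. Write $[P]_E$ for its classes.

### 4.1 Algorithm-Level Upper Bound

**Theorem 4.2 (Optimal Tracking).** Let $0<E<E'$ and $\epsilon,\xi>0$. Uniformly over $T\le e^{En}$,
$$\rho_T^{\rm re}(\epsilon+\xi)\le\sup_Pv_\epsilon([P]_{E'})+o(1).$$

### 4.2 Matching Lower Bounds

Call the loss *separating* if $\inf_h\max\{\mathcal E(P,h),\mathcal E(P',h)\}>0$ for all distinct $P,P'\in\mathcal M$ with $P_X=P'_X$. The Brier loss over all probabilistic classifiers is always separating.

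**Theorem 4.3 (Exact Exponent for Every Class).** Suppose the loss is separating.

- (a) If $0<E<\mathrm{sys}$, then $\rho^{\rm re}_T(\epsilon)=o(1)$ for every $\epsilon>0$, uniformly over $T\le e^{En}$.
- (b) If $E>\mathrm{sys}$, then $\rho_T^{\rm re}(\epsilon)\ge\frac12-o(1)$ for some $\epsilon>0$, uniformly over $T\ge e^{En}$.

When the ambiguity comes from a symmetry, such as relabeling the components of a mixture, neither reactivity nor separation is needed. We then obtain the optimal violation rate on the whole exponential range of horizons.

**Theorem 4.4 (Exact Forgetting Curve under Symmetry).** Suppose a finite group $G$ acts on $\mathcal M$ by isometries, and $P_X=P'_X$ exactly when $P'\in GP$. Let $G_E$ be generated by those $g$ for which some slip of cost below $E$ leads from the diagonal to a point $(P,gP)$. Then $G_E$ is normal in $G$ and $[P]_E=G_EP$. Moreover, for every $\epsilon>0$, uniformly over $T\ge e^{En}$,
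$$\rho_T(\epsilon)\ge\sup_Pv_\epsilon(G_EP)-o(1).$$
Consequently, for all but finitely many $E>0$ and all but countably many $\epsilon>0$,
$$\frac{\log T}{n}\to E\quad\Longrightarrow\quad\lim\rho_T(\epsilon)=\lim\rho^{\rm re}_T(\epsilon)=\sup_Pv_\epsilon(G_EP).$$

**Remark 4.5 (Forgetting in Stages).** Label information is lost in finitely many sharp transitions, along an increasing chain of normal subgroups. At horizon $e^{En}$, an optimal learner knows the current distribution modulo $G_E$.

## 5 Worked Example

Let $Y=\pm1$ be uniform and $X\sim\mathcal N(Y\mu,I_2)$, with the 0–1 loss over all classifiers. The means $\mu$ and $-\mu$ give the same marginal, and the two risks of any classifier sum to one. Fix $R>0$, and take $\epsilon$ below one half minus the Bayes risk at $\|\mu\|=R$. All three regimes occur.

| Range of $\mu$ | $Z_k$ | $\rho_{\rm dyn}$ | $\rho_{\rm stat}$ |
|---|---|---|---|
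| Disc of radius $R$ | connected through $\mu=0$ | $1/2$ | $1/2$ |
| Circle of radius $R$ | $2^{k-1}$ disjoint circles | $0$ | $1/2$ |
| Arc shorter than a semicircle | the diagonal | $0$ | $0$ |

On the circle, let $d$ be the angle, and let $j(\varphi)$ be the value of $J_{1/2}$ at angle $\varphi$. Reflection gives $J_a=J_{1-a}$, so $a=\frac12$ is optimal by concavity. The relative angle of two curves changes at speed at most $2$, with equality when they rotate in opposite directions. Hence $\mathrm{sys}=\frac12\int_0^\pi j=\int_0^{\pi/2}j$.

For $\varphi\le\pi/2$, concavity of the geometric mean and subadditivity of the square root give
$$0\le\tfrac{R^2}2\sin^2(\varphi/2)-j(\varphi)\le\log2 .$$
So for every $\rho\in(0,\frac12)$, Theorems 4.2 and 4.4 yield
$$\log T^*=(\mathrm{sys}+o(1))\frac B\Delta,\qquad 0\le\frac{(\pi-2)R^2}8-\mathrm{sys}\le\frac\pi2\log2 .$$

## 6 Related Work

### 6.1 Test-Time and Gradual Adaptation

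The learnability criterion, the mixing model and the baseline come from Zhou et al. (2026). Hoang et al. (2024) analyze the collapse of a particular update on Gaussian mixtures, whereas our lower bounds cover all algorithms.

For gradual self-training, Kumar et al. (2020) prove an error bound exponential in the number of domains, and Wang et al. (2022) give an additive bound. Saberi et al. (2024) also constrain the drift to a known class. They give a sufficient compatibility condition, and control error propagation on Gaussian mixtures with batches of order $\log T$. Section 5 shows that this dependence on $T$ is necessary.

That equal marginals can hide conflicting labels is classical (Ben-David et al., 2010). Jhawar and Wang (2026) give an exact identifiability criterion for choosing a TTA action from a fixed evidence channel. Our $\rho_{\rm stat}$ is a quantitative version of such criteria. To our knowledge, the dynamic rate, the trichotomy, the universal proxy and the exact minimax exponents are new.

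### 6.2 Tracking and Information Theory

Metastable failure resembles cycle slipping in phase tracking (Viterbi, 1966). Ezri et al. (2008) derive a variational slip exponent for a smoother under a Gaussian signal model. This is the closest precursor of Section 4, together with the error-event analysis of Forney (1972). The subgroups $G_E$ resemble the covering spectrum of Sormani and Wei (2004).

Our proofs borrow several devices. Hiding a transient in a long idle period comes from asynchronous communication (Tchamkerten et al., 2009). The nonconvex proxy runs a set-membership filter (Schweppe, 1968) through an energy of the kind used by Hopfield (1984), with the features of Yatracos (1985). Lemma E.1 is the tilting argument of Shannon, Gallager and Berlekamp (1967).

## 7 Conclusion

We characterized when, and for how long, a model can be adapted without labels. Problems that admit globally aligned proxies are exactly those that can be learned forever. Between them and the unlearnable problems lies a metastable regime, in which proxy gradients succeed for an exponentially long time and every algorithm eventually fails.

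**Future work and limitations.** The class must be known and its marginals must overlap. Several constants in Section 3 come from compactness, and the universal proxy has a parameter for each point of a net, so it is not a practical method. Theorem 3.7 leaves its boundary values open. For non-symmetric classes with streams fixed in advance, we determine the exponent only up to a constant factor.

## Appendix A. Proof of Theorem 3.2

**Lemma A.1.** Let $z=(P^1,\dots,P^k)$. Suppose that for each $j$ there is a mixture of admissible streams with $P_t=P^j$ for all $t>T_0$. Suppose the $k$ resulting laws of the inputs are all within total variation $\chi$ of one law. Then $\rho_T(\epsilon)\ge v_\epsilon(z)-\chi-T_0/T$.

*Proof.* Let $\nu$ be the law of $h_t$ under the common input law, with $t$ uniform in $\{1,\dots,T\}$. Predictors have at most $2^k$ patterns of violation on $z$, so we may take $\nu$ finitely supported. Some $j$ therefore has $\nu\{\mathcal E(P^j,h)>\epsilon\}\ge v_\epsilon(z)$. Passing to the $j$-th mixture costs at most $\chi$. Replacing $P^j$ by $P_t$ costs at most $T_0/T$. ∎

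**Part (a).** Choose $z\in Z_k^0$ with $v_\epsilon(z)\ge\rho_{\rm dyn}(\epsilon)-\xi/2$. Since $Z_k^0$ is connected, it contains a finite chain from $(P_1,\dots,P_1)$ to $z$ with steps at most $\Delta$. In a shortest such chain, nonconsecutive points are more than $\Delta$ apart, so there are at most $2N(\Delta)^k$ points.

Its $k$ coordinates, held constant afterward, are streams with identical marginals at all times. Sample them independently and apply Lemma A.1 with $\chi=0$. This gives the claim with $C=4/\xi$.

**Part (b).** Choose $z=(P^1,\dots,P^k)\in Z_k$ with $v_\epsilon(z)\ge\rho_{\rm stat}(\epsilon)-\xi/3$.

*Sampling.* Draw the first input of each batch afresh. Each later input repeats its predecessor with probability $\varrho$, and is otherwise fresh. Except with probability $\varrho^i$, independently of the past, a fresh draw occurs among the next $i$ inputs. From that draw onward the sequence is independent of the past. Hence $\phi(i)\le\varrho^i$.

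*Streams.* Let $s=\lceil D/\Delta\rceil\le2D/\Delta$. Every stream first moves to $P^1$ in $s$ steps. Then come $M$ slots of $s$ batches each. The $j$-th mixture waits until a uniformly random slot, moves to $P^j$ during that slot, and stays there. The reference stream stays at $P^1$.

*Distance.* Because $P^j_X=P^1_X$, only the chosen slot differs from the reference. The likelihood ratio is therefore $M^{-1}\sum_{i\le M}L_i$, where the $L_i$ are i.i.d. with mean one under the reference law. So the $\chi^2$-divergence is at most $\mathbb EL_1^2/M$.

Revealing which inputs are repeats can only increase $\mathbb EL_1^2$, and each fresh input then contributes a factor of at most $\Lambda$. Thus
$$\mathbb EL_1^2\le\big[\Lambda(\varrho+(1-\varrho)\Lambda)^{B-1}\big]^s\le e^{s\Lambda(1+(1-\varrho)B)}\le e^{18D\Lambda n},$$
where we used $1+(1-\varrho)B\le9B/C_\phi$.

With $M=\lceil9\xi^{-2}e^{18D\Lambda n}\rceil$, the total variation is at most $\xi/3$. Since $s\le2Dn$ and $n\ge1$, we have $T_0=1+(M+1)s\le\xi T/3$ for all $T\ge e^{Cn}$, if $C$ is large. Lemma A.1 finishes the proof. ∎

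## Appendix B. Proof of Theorem 3.5

By Pinsker's inequality, $P\mapsto P_X$ is continuous in total variation. In particular $Z_k$ is compact. Call a tuple *$\kappa$-consistent* if its marginals are pairwise within $\kappa$ in total variation.

**Lemma B.1.** For all $k$ and $r>0$ there is $\kappa\in(0,1]$ such that:

- (i) every $\kappa$-consistent $k$-tuple is within $r$ of $Z_k$;
- (ii) every chain of $\kappa$-consistent $k$-tuples that starts on the diagonal and has steps at most $\kappa$ stays within $r$ of $Z_k^0$.

*Proof.* In a compact Hausdorff space, a component is the intersection of the clopen sets containing it (Engelking, 1989, Theorem 6.1.23). By compactness, some clopen $V\subseteq Z_k$ contains $Z_k^0$ and lies within $r/2$ of it. Choose $b\in(0,r/2]$ with $3b\le\mathrm{dist}(V,Z_k\setminus V)$.

By compactness again, for small $\kappa\le b$ every $\kappa$-consistent tuple is at distance less than $b$ from $Z_k$. This proves (i). For (ii), replace each point of the chain by a nearest point of $Z_k$. The new chain starts in $V$ and has steps shorter than $3b$, so it stays in $V$. ∎

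**Step 1: features and predictors.** Choose $r$ with $\omega(4r)\le\xi$, put $k=N(r)$, and take $\kappa$ from Lemma B.1.

Take a finite $\kappa/8$-net of the marginals in total variation. For each pair in this net, take an event attaining their total variation distance. Let $\Phi:\mathcal X\to\{0,1\}^p$ list the indicators of these events, and put $\mu_P=\mathbb E_P\Phi(X)$. The triangle inequality gives
$$\mathrm{TV}(P_X,P'_X)\le\|\mu_P-\mu_{P'}\|+\kappa/2.\tag{3}$$

Put $\beta=\kappa/44$. Choose $0<s\le\min(r,\kappa/3)$ so that $d(P,P')\le2s$ implies $\|\mu_P-\mu_{P'}\|\le\beta$. Let the *nodes* $Q_1,\dots,Q_m$ form an $s$-net of $\mathcal M$ with $Q_1=P_1$, and write $\mu_i=\mu_{Q_i}$.

For a set $S$ of nodes, let $F_S$ be its closed $2s$-neighborhood, and let $\nu_S$ attain $v_{\epsilon+\xi}(F_S)$ to within $\xi/2$. For empty $S$, choose $\nu_S$ arbitrarily. A nonempty $S$ contains a $k$-tuple that is an $r$-net of $S$. If that tuple is within $r$ of $z$, then every point of $F_S$ is within $4r$ of an entry of $z$. By (1),
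$$v_{\epsilon+\xi}(F_S)\le\rho_{\rm dyn}(\epsilon)\quad\text{if all }k\text{-tuples from }S\text{ are within }r\text{ of }Z_k^0.\tag{4}$$
The same holds with $\rho_{\rm stat}$ and $Z_k$.

**Step 2: the proxy.** Let $A_{ij}=\mathbf 1\{d(Q_i,Q_j)\le3s\}$. Let $a_i:\mathbb R^p\to[0,m+1]$ be smooth, equal to $0$ when $\|u-\mu_i\|\le5\beta$ and to $m+1$ when $\|u-\mu_i\|\ge6\beta$. Choose $\lambda>0$ with $\lambda\sum_i\sup\|\nabla a_i\|\le\beta$. On $\Theta=\mathbb R^p\times[0,1]^m$, define
$$\psi(u,w;x)=\tfrac12\|u-\Phi(x)\|^2+\lambda\Big(\sum_ia_i(u)w_i-\tfrac12w^\top Aw\Big).$$
Start from $u_1=\mu_1$ and $w_1=(1,0,\dots,0)$. Call a node *active* if its weight is positive, and predict with $\nu_S$, where $S$ is the active set.

Fix $\eta_0\ge1/\lambda$ with $\sqrt p\,e^{-\eta_0}\le\beta$. Put $H=\lfloor s/\Delta\rfloor$ and $\eta=\eta_0/H$. For small $\Delta_0$ we have $\eta\le\min(1,2\eta_0\Delta/s)$. Over $H$ steps the stream moves by at most $s$.

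With $\bar\Phi_t$ the batch mean of $\Phi$, the updates are
$$u_{t+1}=(1-\eta)u_t+\eta(\bar\Phi_t+b_t),\qquad\|b_t\|\le\beta,$$
$$w_{t+1,i}=\mathrm{clip}_{[0,1]}\big(w_{t,i}+\eta\lambda[(Aw_t)_i-a_i(u_t)]\big).$$

**Step 3: $u_t$ follows the marginal.** We show that for some constant $c>0$ and every $t$,
$$\mathbb P\big(\|u_t-\mu_{P_t}\|>4\beta\big)\le2p\,e^{-2cn}.\tag{5}$$
Unroll the recursion. The terms $b_j$ contribute at most $\beta$. The weighted average of the $\mu_{P_j}$ differs from $\mu_{P_t}$ by at most $\beta+\sqrt p(1-\eta)^H\le2\beta$. It remains to bound the sampling noise by $\beta$.

Each coordinate of the noise has the form $\sum_ic_i(V_i-\mathbb EV_i)$. Here $V_i\in\{0,1\}$ is a function of the $i$-th input, $0\le c_i\le\eta/B$, and $\sum c_i\le1$. Put $x=\beta/\sqrt p$ and
$$l=\Big\lceil\frac{\log(2/x)}{1-\varrho}\Big\rceil\le\big(1+\log(2/x)\big)C_\phi .$$
Let $\mathcal F_i$ be generated by the first $i$ inputs, and trivial for $i\le0$. Mixing gives $|\mathbb E[V_i\mid\mathcal F_{i-l}]-\mathbb EV_i|\le\varrho^l\le x/2$.

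The sum $\Xi=\sum_ic_i(V_i-\mathbb E[V_i\mid\mathcal F_{i-l}])$ splits into $l$ martingales, according to $i$ modulo $l$. Hölder's inequality and Hoeffding's lemma give
$$\mathbb Ee^{y\Xi}\le\exp\Big(\frac{y^2l}8\sum_ic_i^2\Big)\le\exp\Big(\frac{y^2l\eta}{8B}\Big).$$
Hence $\mathbb P(|\Xi|>x/2)\le2\exp(-x^2B/(2l\eta))$. The exponent is at least a constant times $n$, so a union bound over coordinates proves (5).

Since $n\ge1/\Delta_0$, we may assume $2pe^{-cn}\le\xi/2$. Then, with probability at least $1-\xi/2$, we have $\|u_t-\mu_{P_t}\|\le4\beta$ for all $t\le e^{cn}$. Step 4 works on this event and at these times.

**Step 4: three properties of the active set.**

*Some active node is within $2s$ of $P_t$.* Let $t_j=1+jH$, and let $i_j$ be a node within $s$ of $P_{t_j}$, with $i_0=1$. Suppose $i_j$ has weight $1$ at time $t_j$. Throughout $[t_j,t_{j+1}]$, both $i_j$ and $i_{j+1}$ are within $2s$ of $P_t$, so their penalties $a_i(u_t)$ vanish. Thus $i_j$ keeps weight $1$. Since $A_{i_ji_{j+1}}=1$, the weight of $i_{j+1}$ gains at least $\eta\lambda$ per step until it reaches $1$. As $H\eta\lambda\ge1$, the induction continues.

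*Every active node satisfies $\|\mu_i-\mu_{P_t}\|\le11\beta$.* Suppose this inequality fails for $i$. Then $\|\mu_i-u_{t'}\|>6\beta$ for $\max(1,t-H)\le t'\le t$. At each such step, the weight of $i$ drops by at least $\eta\lambda$ or is clipped to zero. If $t>H$, it is zero by time $t$. If $t\le H$, then $i\ne1$, so it started at zero and stayed there.

*Every node active at time $t+1$ is within $3s$ of a node active at time $t$.* This follows from the update, because $a_i\ge0$.

**Step 5: conclusion.** Take any $k$-tuple of active nodes, and trace its entries back to time $1$ using the third property. This gives a chain from $(P_1,\dots,P_1)$ with steps at most $3s\le\kappa$. By the second property and (3), each of its tuples is $\kappa$-consistent, since $22\beta+\kappa/2=\kappa$.

Lemma B.1(ii) and (4) now give $v_{\epsilon+\xi}(F_S)\le\rho_{\rm dyn}(\epsilon)$. The first property gives $P_t\in F_S$. This proves (a).

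For (b), use the proxy $\frac12\|u-\Phi(x)\|^2$ with the same step size. Predict with $\nu_{S(u)}$, where $S(u)=\{i:\|u-\mu_i\|\le5\beta\}$. Tuples from $S(u)$ are $\kappa$-consistent by (3), so Lemma B.1(i) and the static form of (4) apply. Also $P\in F_{S(u)}$ whenever $\|u-\mu_P\|\le4\beta$. Only (5) at the current time is needed, so the bound holds for every $t$. ∎

## Appendix C. Proof of Theorem 3.8

Theorems 3.2(b) and 3.5(b) give $1\Leftrightarrow2$.

**$1\Rightarrow3$.** Run the quadratic baseline with the step size chosen for $\Delta_0$. The proof of (5) uses the drift bound only over the last $H$ steps. So its guarantee holds from $H$ steps after any jump.

**$3\Rightarrow1$.** Jumps to the different entries of $z\in Z_k$, sampled independently, produce the same input law. Hence $v_\epsilon(z)\le\delta$ for every $\delta>0$.

**$1\Rightarrow4$.** We may assume $\zeta<1$. Use Appendix B with $\epsilon=\xi=\zeta/4$. Let $u$ be the average of $\Phi$ over enough independent inputs that $\mathbb P(\|u-\mu_P\|>4\beta)\le\xi/2$ for every $P$.

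Let $\Theta$ be the simplex over the finitely many predictors used by the laws $\nu_S$, and let $f_\theta$ draw a predictor from $\theta$. Take the proxy $\frac12\|\theta-\nu_{S(u)}\|^2$. Then $\nabla\psi_P(\theta)=\theta-\theta_P$, where $\theta_P=\mathbb E_P\nu_{S(u)}\in\Theta$.

The risk is linear in $\theta$, so the left side of (2) equals $\ell_P(f_\theta)-\ell_P(f_{\theta_P})$. A draw from $\theta_P$ has excess risk above $\epsilon+\xi$ with probability at most $\xi$. Its expected excess risk is therefore at most $\epsilon+2\xi\le\zeta$, which proves (2).

**$4\Rightarrow1$.** The entries of $z\in Z_k$ share the function $\psi_P$, and hence a stationary point $\theta$. There, (2) bounds the expected excess risk of $f_\theta$ by $\zeta$ for every entry. Markov's inequality gives $v_\epsilon(z)\le\zeta/\epsilon$, and $\zeta$ is arbitrary. ∎

## Appendix D. Proof of Theorem 4.2

**Preliminaries.** The function $J_a$ is concave in $a$, and Jensen's inequality gives $0\le J_a\le\min(a,1-a)\log\Lambda$. So it is uniformly Lipschitz in $a$. For fixed $a$, it is continuous in $(P,P')$ by Hölder's inequality. Hence it is uniformly continuous on $[0,1]\times\mathcal M^2$, and its Riemann sums along 1-Lipschitz curves of bounded duration converge uniformly. Also $J_{1/2}>0$ outside $Z_2$.

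**Step 1: constants.** Let $U=U_{E'}$, and let $d_U(P,P')$ be the distance from $(P,P')$ to $U$. Geodesics give a slip from $z$ to $z'$ of cost at most $d(z,z')\log\Lambda$. So $U$ and $Z_2\setminus U$ are at least $g_0=E'/\log\Lambda$ apart, and $U$ is closed.

Fix $E<E_1<E_2<E'$, and $r_0>0$ with $\omega(r_0)\le\xi$. Choose $r>0$ so small that:

- (R1) $r<g_0/2$ and $E_2+2r\log\Lambda<E'$.
- (R2) If $d_U(Q,P)\le3r$ and $d_U(Q,P')\le3r$, then $d_U(P,P')\le g_0/2$.
- (R3) Each set $F_Q=\{P:d_U(Q,P)\le2r\}$ lies within $r_0$ of a single class of $U$.

If (R2) failed for arbitrarily small $r$, a convergent subsequence would contradict the transitivity of $U$. If (R3) failed along $r_i\to0$ and $Q_i\to Q$, there would be points of $F_{Q_i}$ farther than $r_0$ from the class of $Q$. Any limit of these points lies in that class, which is a contradiction.

Let $b>0$ be a lower bound for $J_{1/2}$ on pairs at distance at least $r/2$ from $Z_2$. Put $L=\max(r,10E_2/b)$ and $E_0=\min(E_2,br/4)$. Choose $q$ large, and then $\kappa\le r$ small, so that
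$$(1-1/q)\big(E_2-3L\omega_q(\kappa)\big)>E_1,\qquad3L\omega_q(\kappa)<E_0 .$$
By Arzelà–Ascoli, the 1-Lipschitz curves $[0,2L]\to\mathcal M$ have a finite $\kappa$-net $\Gamma$ in the uniform distance. None of these choices depends on $B$ or $\Delta$.

**Step 2: one window.** Place batch $t$ at time $(t-1)\Delta$, and interpolate the stream by a 1-Lipschitz curve $\gamma$. Set $\gamma=P_1$ at negative times, where the algorithm simulates the batches itself.

A *window* is a time interval of length $2L$. Its data are the batches it contains, excluding the right endpoint. For small $\Delta$ these comprise at most $3Ln$ inputs. Translate $\Gamma$ to the window, and let $\gamma^0\in\Gamma$ be within $\kappa$ of $\gamma$. Call the window *$y$-regular* if every $\gamma'\in\Gamma$ whose likelihood is at least that of $\gamma^0$ has $\mathrm{Ch}(\gamma^0,\gamma')\le y$. We claim that
$$\mathbb P(\text{not }y\text{-regular})\le|\Gamma|^2\exp\Big(-n(1-1/q)\big(y-3L\omega_q(\kappa)-o(1)\big)\Big).\tag{6}$$

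Fix $\gamma^0,\gamma'\in\Gamma$ with $\mathrm{Ch}(\gamma^0,\gamma')>y$. Let $\mathcal A$ be the event that $\gamma'$ is at least as likely as $\gamma^0$. Under the product law $R^0$ of $\gamma^0$, the Chernoff bound gives $R^0(\mathcal A)\le e^{-n(y-o(1))}$.

Condition on the data before the window and on the stream's private randomness. Let the law $R$ follow the actual stream until the first batch whose distribution is more than $\kappa$ from $\gamma^0$, and follow $\gamma^0$ from that batch onward. Successive conditioning gives $D_q(R\|R^0)\le3Ln\,\omega_q(\kappa)$.

The probability that $\mathcal A$ occurs while the stream stays within $\kappa$ of $\gamma^0$ is at most $R(\mathcal A)$. By Hölder's inequality,
$$R(\mathcal A)\le\big(R^0(\mathcal A)\,e^{D_q(R\|R^0)}\big)^{1-1/q}.$$
Summing over pairs proves (6).

**Step 3: joining windows.** Let $I_j=[(j-2)L,jL]$, and set $\hat\gamma_0\equiv P_1$ on $I_0$. Suppose we are given $\hat\gamma_{j-1}$ and a window containing $O=[(j-2)L,(j-1)L]$. Call $\gamma'\in\Gamma$ *feasible* if $d_U(\hat\gamma_{j-1},\gamma')\le3r$ on at least half of $O$. The *extension* $\hat\gamma$ is a most likely feasible curve, or an arbitrary curve of $\Gamma$ if none is feasible. Let $\hat\gamma_j$ be the extension to $I_j$.

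Call a time *good* if $(\gamma^0,\hat\gamma)$ is then within $r$ of $Z_2$.

*Claim.* Suppose $d_U(\hat\gamma_{j-1},\gamma)\le2r$ outside a set of measure at most $L/10$, and the window is $E_2$-regular. Then the times that are not good have measure at most $L/10$, and $d_U(\hat\gamma,\gamma)\le2r$ at every good time.

*Proof.* We have $d_U(\hat\gamma_{j-1},\gamma^0)\le3r$ on all of $O$ except a set of measure at most $L/10$. So $\gamma^0$ is feasible, and regularity gives $\mathrm{Ch}(\gamma^0,\hat\gamma)\le E_2$. The times that are not good therefore have measure at most $E_2/b\le L/10$.

Since $L/2>2L/10$, at some good time in $O$ both $d_U(\hat\gamma_{j-1},\gamma^0)$ and $d_U(\hat\gamma_{j-1},\hat\gamma)$ are at most $3r$. Let $z\in Z_2$ be nearest to $(\gamma^0,\hat\gamma)$ at that time. By (R2) and (R1), $z$ is at distance less than $g_0$ from $U$. So $z\in U$.

Let $z'\in Z_2$ be nearest to the pair at any other good time. Follow geodesics from $z$ to the pair, then the pair itself (backward if necessary), then geodesics to $z'$. This slip costs at most $E_2+2r\log\Lambda<E'$, so $z'\in U$. Hence $d_U(\hat\gamma,\gamma)\le r+\kappa\le2r$ at that time. ∎

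**Step 4: prediction.** At time $\tau\in[(j-1)L,jL)$, extend $\hat\gamma_{j-1}$ to the window $[\tau-2L,\tau]$, and let $Q$ be the endpoint of the extension. Predict with a law attaining $v_{\epsilon+\xi}(F_Q)$ up to $o(1)$.

By (6), all the windows $I_j$ up to the horizon are $E_2$-regular, except with probability $O(e^{(E-E_1)n})$. The Claim then applies to each of them by induction. Again by (6), the current window is $E_0$-regular except with probability $o(1)$.

In that case every time in the current window is good. Otherwise the pair would stay at distance at least $r/2$ from $Z_2$ for a duration $r/2$, at cost at least $br/2>E_0$. So the Claim gives $\gamma(\tau)\in F_Q$ with probability $1-o(1)$, uniformly in $\tau$. Finally, (R3) and (1) give $v_{\epsilon+\xi}(F_Q)\le\sup_Pv_\epsilon([P]_{E'})$. ∎

## Appendix E. Proofs of Theorems 4.3 and 4.4

**Lemma E.1.** Let $\gamma^0,\gamma^1$ be 1-Lipschitz curves on $[0,L]$, held constant afterward, with $\mathrm{Ch}(\gamma^0,\gamma^1)<E_1$. Let $R^0,R^1$ be the laws of the batches drawn along them at times $\Delta,2\Delta,\dots,\lceil L/\Delta\rceil\Delta$. Put $p_n=e^{-nE_1}$. For small $\Delta$ there are probability laws $\bar R,\tilde R^0,\tilde R^1$ with
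$$R^b=p_n\bar R+(1-p_n)\tilde R^b,\qquad b=0,1 .$$

*Proof.* It suffices to show that $\int\min(dR^0,dR^1)\ge p_n$. Let $W=\log(dR^1/dR^0)$ and $K(a)=\log\mathbb E_{R^0}e^{aW}$. The function $K$ is convex and vanishes at $0$ and $1$, so it has a minimizer $a\in(0,1)$. By convergence of Riemann sums, $K(a)=-n(\mathrm{Ch}(\gamma^0,\gamma^1)+o(1))$.

Under the tilted product law $e^{aW-K(a)}R^0$, the variable $W$ has mean zero and is a sum of $O(n)$ independent terms. If one input has densities $f_0,f_1$, its tilted density is at most $\Lambda(f_0+f_1)$. Also $\log^2(f_1/f_0)\le f_1/f_0+f_0/f_1$. So each term has second moment at most $2\Lambda(\Lambda+1)$, and $\mathbb E_a|W|=O(\sqrt n)$. By Jensen's inequality,
$$\int\min(dR^0,dR^1)=e^{K(a)}\,\mathbb E_a\min\big(e^{-aW},e^{(1-a)W}\big)\ge e^{K(a)-\mathbb E_a|W|}\ge p_n .\qquad∎$$

Call a traversal *blind* if its data come from the component $\bar R$. A blind traversal reveals nothing about which curve was followed.

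### E.1 Proof of Theorem 4.3

For (a), take $E<E'<\mathrm{sys}$. Then $U_{E'}$ is the diagonal, and $v_\epsilon$ vanishes on singletons. Apply Theorem 4.2.

For (b), take a slip $(\gamma^0,\gamma^1)$ from $(Q,Q)$ to $(P^0,P^1)$, with $P^0\ne P^1$ and cost below $E_1$, where $E_1<E_2<E$. By separation, there is $\epsilon>0$ such that every predictor has excess risk above $\epsilon$ on $P^0$ or on $P^1$.

The stream moves to $Q$, draws a fair bit $b$, and follows $\gamma^b$. Having seen the data $x$ of this traversal, it declares it blind with probability $p_n(d\bar R/dR^b)(x)\le1$. If the traversal is blind, the stream stays at $P^b$ forever. Otherwise it returns to $Q$ and tries again with a new bit.

Each attempt is blind with probability $p_n$. So with probability $1-o(1)$ one of the first $\lceil e^{nE_2}\rceil$ attempts is blind. These attempts take $O(ne^{nE_2})=o(T)$ steps. On this event the final bit is fair and independent of all inputs, because the blind data have law $\bar R$ and $P^0_X=P^1_X$. Every later prediction therefore fails with conditional probability at least $\frac12$. ∎

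### E.2 Proof of Theorem 4.4

**The classes.** Let $\Sigma$ be the generating set in the statement. It contains the identity. Applying a group element to either curve of a slip preserves the marginals, and hence the cost. Applying one element to both curves shows that $\Sigma$ is closed under conjugation. So $G_E$ is normal.

Let $g\in\Sigma$ and $P\in\mathcal M$. Take a slip of cost below $E$ from $(Q,Q)$ to some $(P',gP')$. Prepend a common curve from $P$ to $Q$, and append $(\sigma,g\sigma)$, where $\sigma$ runs from $P'$ to $P$. Both additions have zero cost. We obtain curves $\gamma_g^0$ from $P$ to $P$ and $\gamma_g^1$ from $P$ to $gP$, with cost below $E$. This holds for every $P$, so $G_EP\subseteq[P]_E$ by transitivity.

Conversely, suppose a slip of cost below $E$ leads from $(P,gP)$ to $(P',g'P')$, with $g\in G_E$. Applying $g^{-1}$ to its second curve shows that $g^{-1}g'\in\Sigma$, so $g'\in G_E$. Thus the orbit relation of $G_E$ is closed under such slips, and $[P]_E=G_EP$.

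**A random stream.** Fix $P$. We may assume that $G_E$ is nontrivial. Pad the curves $\gamma_g^b$ to a common duration by waiting at their ends. Choose $E_1<E_2<E$ such that all their costs are below $E_1$.

The stream moves to $P$ and runs $M=\lceil e^{nE_2}\rceil$ rounds. Let $\bar g_0$ be the identity. Round $i$ independently draws $g_i$ uniformly from $\Sigma$ and a fair bit $b_i$. It follows the curve $\bar g_{i-1}\gamma_{g_i}^{b_i}$ and ends at $\bar g_iP$, where $\bar g_i=\bar g_{i-1}g_i^{b_i}$. After round $M$ the stream stays at $\bar g_MP$. All these choices are made in advance.

The data law of round $i$ depends only on $(g_i,b_i)$. By Lemma E.1, we may generate the data so that each round is blind with probability $p_n$, independently of the other rounds and of the choices above.

**The posterior becomes uniform.** Reveal the data, the elements $g_i$, which rounds are blind, and the bits of all the other rounds. Let $f_i$ be the conditional mass function of $\bar g_i$ given this information up to round $i$, minus the uniform mass function on $G_E$.

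A round that is not blind translates $f_{i-1}$, which preserves its $\ell^2$ norm. A blind round replaces $f=f_{i-1}$ by $\frac12\big(f+f(\cdot\,g_i^{-1})\big)$, whose squared norm is
$$\|f\|^2-\tfrac14\|f-f(\cdot\,g_i^{-1})\|^2 .$$
Since $\Sigma$ generates $G_E$, the average of the subtracted term over $g_i\in\Sigma$ is a positive definite quadratic form on functions with sum zero. It is therefore at least $\lambda_0\|f\|^2$ for a constant $\lambda_0>0$. Consequently
$$\mathbb E\|f_M\|^2\le(1-\lambda_0p_n)^M\to0 .$$

So the joint law of the inputs and $\bar g_M$ is within $o(1)$, in total variation, of the product of the input law and the uniform law on $G_E$. This includes the inputs after round $M$, which are i.i.d. from $P_X$.

**Conclusion.** For each $g\in G_E$, conditioning on $\bar g_M=g$ gives a mixture of admissible streams that end at $gP$. Since $G_E$ is finite, its input law is within $o(1)$ of the unconditional input law. The rounds take $T_0=O(ne^{nE_2})=o(T)$ steps. Lemma A.1 gives $\rho_T(\epsilon)\ge v_\epsilon(G_EP)-o(1)$, and $P$ was arbitrary.

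Finally, $G_E$ increases with $E$, so it is locally constant outside a finite set of values. For each of the finitely many subgroups, $\sup_Pv_\epsilon(G_EP)$ is monotone in $\epsilon$, and hence continuous outside a countable set. At all remaining $(E,\epsilon)$, apply the lower bound slightly below $E$, and Theorem 4.2 slightly above $E$ with $\epsilon-\xi$ in place of $\epsilon$. Letting $\xi\to0$ gives the stated limit. ∎
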